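# A short proof of the convergence of power penalty methods for linear complementarity problems with an M-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun, Liu and Yang proved that, for a linear complementarity problem with an M-matrix, the solutions of the power penalized equations increase to the exact solution as the penalty parameter $\lambda$ tends to infinity. If the matrix is also positive definite, the Euclidean error is $O(\lambda^{-k/2})$, where $1/k$ is the power in the penalty term. We give a short, self-contained proof of this theorem. One comparison lemma orders the solutions, and one identity for the rows of the error equation gives both the convergence and the error bound, with an explicit constant. The same identity gives a componentwise bound of order $\lambda^{-k}$ for every M-matrix. We also reprove the monotone convergence of the nonlinear Jacobi iteration started at a lower-solution.

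**Keywords** American option pricing · Linear complementarity problem · Power penalty method · M-matrix · Monotone convergence

**Mathematics Subject Classification** 90C33 · 65H10 · 65K15

## 1 Introduction

Penalization is a standard way to handle the early exercise constraint of an American option; see [4] for the linear penalty and [11] for power penalties. An implicit discretization of the pricing problem leads, at every time level, to a linear complementarity problem

$$W\ge g,\qquad AW-f\ge 0,\qquad (W-g)^T(AW-f)=0. \tag{1.1}$$

Here $f,g\in\mathbb R^n$, and $A=(a_{ij})\in\mathbb R^{n\times n}$ is an M-matrix, that is, $a_{ij}\le0$ for $i\ne j$ and $A^{-1}\ge0$. The power penalty method replaces (1.1) by the penalized equation

$$AW-f=\lambda[g-W]_+^{1/k}, \tag{1.2}$$

where $\lambda>0$, $k>0$ and $[u]_+=\max\{u,0\}$. Inequalities, powers and absolute values of vectors are understood componentwise. We denote the solutions of (1.1) and (1.2) by $W^*$ and $W_\lambda^k$.

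The main convergence theorem of Sun, Liu and Yang [9, Theorem 2.1] states that $W_\lambda^k$ increases to $W^*$ as $\lambda\to\infty$. For positive definite $A$, it also states that $\|W^*-W_\lambda^k\|_2\le C\lambda^{-k/2}$, with $C$ independent of $n$, $\lambda$ and the two solutions. Their proof uses three ordering lemmas to obtain a monotone limit, checks the three conditions of (1.1) for that limit, and appeals to uniqueness. The error bound is not proved there but is taken from Wang and Yang [10].

The closest other arguments also rest on comparison. Reisinger and Zhang [8, Proposition 2.2 and Theorem 2.6] prove monotone convergence for systems with interconnected obstacles, under a hypothesis that amounts to strict diagonal dominance in the linear case. They observe, as we do below, that the solution for a larger parameter is an upper-solution for a smaller one. They then identify the limit by an a priori bound and a passage to the limit. A recent treatment of the case $k=1$ also identifies a monotone limit [14, Theorem 1]. Jakobsen [6, Section 2] bounds the error of the linear penalty in the maximum norm by combining comparison principles for both problems with constant shifts. Convergence rates for related problems are given in [5, 12, 13].

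In this paper we prove the whole theorem, including the error bound, by a shorter route. The vector $W^*$ is itself an upper-solution of (1.2), so a single comparison lemma gives all the required orderings. For the error $e=W^*-W_\lambda^k$, every row with $(Ae)_i>0$ then satisfies

$$(Ae)_i+\lambda e_i^{1/k}=(AW^*-f)_i .$$

Both terms on the left are nonnegative, so each is bounded by the right-hand side. Convergence and the error bound follow at once. The proof needs no identification of a limit, no comparison principle for (1.1), no barrier function and no Hölder inequality.

The contribution is this route, and the tools are classical. The comparison lemma is proved by a discrete form of Kato's inequality. The bound on the residual is a discrete Lewy–Stampacchia inequality. Multiplying the error equation by the error is the usual energy method for penalization [1]. A matrix similar to the factor $A^{-1}D$ in our componentwise bound appears in the a posteriori estimates of Chen and Xiang [2].

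Section 2 proves the theorem and derives versions of the other two theorems in [9, Section 2]. In one of them the stated dependence of the constants has to be corrected. Section 3 treats the nonlinear Jacobi iteration.

## 2 Convergence of the solutions of penalized equations

Throughout, $A$ is an M-matrix and $D=\operatorname{diag}(a_{11},\dots,a_{nn})$. Since the off-diagonal entries of $A$ are nonpositive,

$$x\ge0\quad\Longrightarrow\quad (Ax)_i\le a_{ii}x_i\quad\text{for all } i. \tag{2.1}$$

Taking for $x$ the $i$th column of $A^{-1}$ shows that $a_{ii}>0$.

A vector is called a *lower-solution* of (1.2) if it satisfies (1.2) with $\le$ in place of $=$, and an *upper-solution* if it does so with $\ge$. As in [9], we speak of *the* solutions of (1.1) and (1.2). Their existence and uniqueness are verified in Remark 2.1.

**Lemma 2.1** *If $U$ is a lower-solution and $V$ is an upper-solution of (1.2), then $U\le V$.*

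*Proof* Let $z=[U-V]_+$. If $z_i=0$, then $(Az)_i\le0$ by (2.1). If $z_i>0$, then $U_i>V_i$, and the nonnegative vector $z-(U-V)$ vanishes at $i$. So (2.1) gives

$$(Az)_i\le (AU-AV)_i\le\lambda[g_i-U_i]_+^{1/k}-\lambda[g_i-V_i]_+^{1/k}\le0 .$$

Thus $Az\le0$, and $A^{-1}\ge0$ yields $z\le0$. □

The next theorem contains [9, Theorem 2.1].

**Theorem 2.1** *Let $A$ be an M-matrix, $k>0$ and $b=[Ag-f]_+$. For $0<\lambda\le\mu$,*

$$W_\lambda^k\le W_\mu^k\le W^* \tag{2.2}$$

*and*

$$0\le W^*-W_\lambda^k\le\lambda^{-k}A^{-1}Db^k . \tag{2.3}$$

*In particular, if $\lambda_m$ increases to $+\infty$, then $W_{\lambda_m}^k$ increases and converges to $W^*$. If, in addition, $A$ is positive definite, with $x^TAx\ge\alpha\|x\|_2^2$ for all $x$ and some $\alpha>0$, then*

$$\|W^*-W_\lambda^k\|_2\le\frac{C}{\lambda^{k/2}},\qquad C=\Big(\frac{\|b\|_{k+1}^{k+1}}{\alpha}\Big)^{1/2}. \tag{2.4}$$

*Proof* The vector $W_\mu^k$ is an upper-solution of (1.2) because $\mu\ge\lambda$. The vector $W^*$ is an upper-solution for every penalty parameter, because $AW^*-f\ge0$ and $[g-W^*]_+=0$. Hence Lemma 2.1 gives (2.2).

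Put $e=W^*-W_\lambda^k\ge0$ and $r=AW^*-f\ge0$, so that

$$Ae+\lambda[g-W_\lambda^k]_+^{1/k}=r. \tag{2.5}$$

If $r_i>0$, then $W_i^*=g_i$ by complementarity. In that case (2.1), applied to $W^*-g$, gives $r_i\le(Ag-f)_i$. Therefore $r\le b$.

Now suppose that $(Ae)_i>0$. Then $r_i>0$ by (2.5), so $W_i^*=g_i$, and row $i$ of (2.5) becomes

$$(Ae)_i+\lambda e_i^{1/k}=r_i. \tag{2.6}$$

Hence $(Ae)_i\le r_i$ and $e_i\le(r_i/\lambda)^k$. Since $(Ae)_i\le a_{ii}e_i$ by (2.1), we obtain

$$(Ae)_i\le\lambda^{-k}a_{ii}r_i^k\qquad\text{and}\qquad e_i(Ae)_i\le\lambda^{-k}r_i^{k+1}. \tag{2.7}$$

Both inequalities are trivial when $(Ae)_i\le0$, so they hold for every $i$. Multiplying the first by $A^{-1}\ge0$ and using $r\le b$ proves (2.3). Summing the second gives

$$\alpha\|e\|_2^2\le e^TAe\le\lambda^{-k}\|b\|_{k+1}^{k+1},$$

which is (2.4). □

**Remark 2.1** Existence follows from the usual least-element argument (cf. [3, Section 3.11]). Let $S$ be either the set of upper-solutions of (1.2) or the set $\{W: W\ge g,\ AW\ge f\}$. In both cases $S$ is closed, contains $g+A^{-1}[f-Ag]_+$, and is bounded below by $A^{-1}f$. So $\sum_iW_i$ attains a minimum on $S$.

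Suppose that, at a minimizer, all defining inequalities with index $i$ were strict. A small decrease of $W_i$ would preserve them by continuity. It would also preserve the others, since $a_{ji}\le0$ for $j\ne i$. This contradicts minimality, so the minimizer solves (1.2) in the first case and (1.1) in the second.

Uniqueness for (1.2) follows from Lemma 2.1. The proof of Theorem 2.1 applies to any solution of (1.1) and shows that it equals $\lim_{\lambda\to\infty}W_\lambda^k$. Hence that solution is unique too.

**Remark 2.2** (i) The constant in (2.4) depends only on $k$, $\alpha$ and $\|b\|_{k+1}$. It does not otherwise involve $n$, and it does not involve $\lambda$ or the solutions. Some norm of the data must enter, since taking $N$ uncoupled copies of a problem multiplies the Euclidean error by $\sqrt N$.

(ii) For positive definite $A$ we have $\|A^{-1}\|_2\le1/\alpha$, so (2.3) also gives

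$$\|W^*-W_\lambda^k\|_2\le\frac{\max_i a_{ii}}{\alpha}\,\frac{\|b^k\|_2}{\lambda^k}.$$

This is the improved order mentioned in [9, Remark 2.1], again with no explicit factor of $n$.

(iii) The order $\lambda^{-k}$ is exact unless $r=0$. Indeed, (2.6) holds whenever $r_i>0$, and $Ae\to0$, so $\lambda^ke_i\to r_i^k$ for such $i$.

We next fix $\lambda$ and let the exponent grow. The following result contains [9, Theorem 2.2], where $A$ is assumed positive definite and $\lambda>\|Ag-f\|_1$.

**Theorem 2.2** *Let $A$ be an M-matrix, let $\lambda>\|[Ag-f]_+\|_\infty$, and let $k_m>0$ increase to $+\infty$. Then $W_\lambda^{k_m}\to W^*$. If $g_i\le(W_\lambda^{k_1})_i+1$ for all $i$, the sequence is also increasing.*

*Proof* Since $(b/\lambda)^{k_m}\to0$, convergence follows from (2.3). Suppose that $U=W_\lambda^{k_m}$ satisfies $g_i\le U_i+1$ for all $i$. Then $[g-U]_+^{1/k_m}\le[g-U]_+^{1/k_{m+1}}$, so $U$ is a lower-solution for the exponent $k_{m+1}$. By Lemma 2.1, $U\le W_\lambda^{k_{m+1}}$. Thus $W_\lambda^{k_{m+1}}$ satisfies the same hypothesis, and the claim follows by induction. □

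**Theorem 2.3** *Let $A$ be an M-matrix, $k>0$ and $r=AW^*-f$. Then*

$$\|W^*-W_\lambda^k\|_\infty\le\|A^{-1}D\|_\infty\frac{\|r\|_\infty^k}{\lambda^k}\quad\text{for all }\lambda>0,$$

*and*

$$\|[g-W_\lambda^k]_+\|_\infty\le\frac{(\|r\|_\infty+1)^k}{\lambda^k}\quad\text{for all sufficiently large }\lambda .$$

*Proof* The first inequality of (2.7) gives $0\le e\le\lambda^{-k}A^{-1}Dr^k$, and hence the first estimate. The second follows from (2.5), since $\|Ae\|_\infty\le1$ for large $\lambda$. □

**Remark 2.3** These bounds give the three estimates of [9, Theorem 2.3], but our constant for $W^*-W_\lambda^k$ depends on $A$. The statement in [9] allows dependence only on $k$ and $\|r\|_\infty$, although the constants in its proof involve submatrices of $A$. The dependence on $A$ cannot be removed in general. For $M\ge1$, take

$$A=\begin{pmatrix}1&0\\-M&1\end{pmatrix},\qquad f=\begin{pmatrix}-1\\0\end{pmatrix},\qquad g=\begin{pmatrix}0\\-1\end{pmatrix}.$$

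Then $W^*=0$ and $\|r\|_\infty=1$. For large $\lambda$ we have $W_\lambda^k=-\varepsilon(1,M)^T$, where $\varepsilon+\lambda\varepsilon^{1/k}=1$. Hence $\lambda^k\|W^*-W_\lambda^k\|_\infty\to M$.

The dependence can be removed if $A\mathbf 1\ge0$, where $\mathbf 1=(1,\dots,1)^T$, by a constant shift as in [6]. Put $\delta=(\|r\|_\infty/\lambda)^k$ and $U=W^*-\delta\mathbf 1$. Then $AU-f\le r\le\lambda[g-U]_+^{1/k}$, because $g_i-U_i=\delta$ whenever $r_i>0$. Lemma 2.1 and (2.2) now give $\|W^*-W_\lambda^k\|_\infty\le\delta$.

## 3 Nonlinear Jacobi iteration for the penalized equation

Let $B=A-D\le0$. Starting from $W^1\in\mathbb R^n$, the iteration studied in [9, Section 3] is

$$DW^{\ell+1}-\lambda[g-W^{\ell+1}]_+^{1/k}=f-BW^\ell,\qquad \ell=1,2,\dots \tag{3.1}$$

For completeness we prove its convergence theorem [9, Theorem 3.1]. The argument is the classical one for diagonal monotone perturbations of an M-matrix (cf. [7, Chapter 13]), and it also covers arbitrary initial points.

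**Theorem 3.1** *Let $A$ be an M-matrix and $\lambda,k>0$. For every $W^1$, the iteration (3.1) is well defined and converges geometrically to $W_\lambda^k$, with a ratio depending only on $A$. If $W^1$ is a lower-solution of (1.2), the iterates are increasing.*

*Proof* The continuous function $h_i(t)=a_{ii}t-\lambda[g_i-t]_+^{1/k}$ satisfies $h_i(s)-h_i(t)\ge a_{ii}(s-t)$ for $s\ge t$. It therefore has an increasing inverse on $\mathbb R$ with Lipschitz constant $1/a_{ii}$. So (3.1) reads $W^{\ell+1}=T(W^\ell)$, where

$$T(W)_i=h_i^{-1}\big((f-BW)_i\big).$$

Since $B\le0$, the map $T$ preserves order and satisfies $|T(U)-T(V)|\le J|U-V|$, where $J=-D^{-1}B\ge0$.

The vector $v=A^{-1}\mathbf 1$ has positive entries, and $Jv=v-D^{-1}\mathbf 1$. Hence $Jv\le\theta v$ for some $\theta\in(0,1)$ depending only on $A$. Choose $c$ with $|W^1-W_\lambda^k|\le cv$. Since $T(W_\lambda^k)=W_\lambda^k$, induction gives

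$$|W^\ell-W_\lambda^k|\le c\,\theta^{\ell-1}v .$$

Finally, $W^1$ is a lower-solution exactly when $h_i(W_i^1)\le(f-BW^1)_i$ for all $i$, that is, when $W^1\le W^2$. Applying $T$ repeatedly then gives $W^\ell\le W^{\ell+1}$ for all $\ell$. □
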